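# Sharp Width and Rank Requirements for Multi-Input Neural Operators in Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent error bounds for multi-input neural operators use branch networks of constant width, although the number of sensors grows without bound. We determine what this narrowness costs. For separately Lipschitz operators on Sobolev balls, we give conditions on the branch widths, branch ranks, trunk rank and total size that are necessary and sufficient, up to constants, for a prescribed accuracy. Each input has a critical width. Below it, both the branch rank and the cancellation between terms must be exponentially large, whatever the depth and the weights. Above it, no cancellation is needed, and the largest rank is set by the second hardest input. The same rank dichotomy holds for the Hopf–Lax operator, with the exponents halved. The main tool is a bounded, unbiased noise that turns every ridge function into a matrix of exactly low rank.

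## 1 Introduction

Neural operators serve as fast surrogates for solution maps of partial differential equations, and these maps often take several functions as arguments. Consider the Hamilton–Jacobi equation $u_t+H(\nabla u)=0$ with states constrained to $\Omega=[-1,1]^d$. Its solution at time $2$ is given by the Hopf–Lax formula

$$\mathcal H(f_1,f_2)(x)=\min_{y\in\Omega}\Big\{f_1(y)+f_2\Big(\frac{x-y}{2}\Big)\Big\},\tag{1}$$

where $f_1$ is the initial datum and $f_2$ is twice the Lagrangian. The architectures of [1, 2, 3] give each input its own branch networks:

$$\mathcal G_\theta(f_1,\dots,f_\lambda)(x)=\sum_{s_1=1}^{J_1}\cdots\sum_{s_\lambda=1}^{J_\lambda}\sum_{p=1}^{P}e_{\mathbf s,p}\prod_{i=1}^{\lambda}\mathcal B_{i,s_i}(\mathcal D_{m_i}f_i)\,\mathcal T_p(x).\tag{2}$$

Here $\mathcal D_{m_i}f_i$ is a vector of point values, $\mathcal B_{i,s}$ are branch networks, and $\mathcal T_p$ are trunk networks.

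Yang, Zhang, Zhu, Liao and Liu [1] proved Sobolev error bounds for (2) and derived a rule for allocating capacity: harder inputs receive more sensors and a higher rank $J_i$. The width of their branches, however, stays $O(1)$. A network whose first layer has $w$ neurons sees only $w$ linear functionals of its input, however many sensors it is given. We therefore ask: *how wide do the branches have to be, and what is paid for keeping them narrow?*

An informal answer follows; the full statement is Theorem 3.

**Theorem 1 (Informal width and rank law).** *Let input $i$ range over a ball of $W^{n_i,\infty}([-1,1]^{d_i})$, and consider operators that are Lipschitz in its $W^{k_i,\infty}$ norm and have regular outputs. Put $Q_i=d_i/(n_i-k_i)$, and order the inputs so that $Q_1\ge Q_2\ge\cdots$. For accuracy $\varepsilon$, input $i$ has critical width $\varepsilon^{-Q_i}$, and the optimal requirements are:*

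| Branch width | Order of $\log J_i$ | Cancellation caused by input $i$ |
|---|---|---|
| $1\le w_i\le c\,\varepsilon^{-Q_i}$ | $\varepsilon^{-Q_i}$ | $\exp(\Theta(\varepsilon^{-Q_i}))$ |
| $w_i\ge C\varepsilon^{-Q_i}$ | $\varepsilon^{-\min(Q_i,Q_2)}$ | $O(1)$ |

Below the critical width, a deep branch is thus no better on this scale than a single neuron. The hardest input needs the largest rank only when its branches are narrow.

These effects are not confined to artificial worst cases.

**Theorem 2 (Informal Hopf–Lax result).** *For the operator (1), the least value of $\log\max_iJ_i$ is, up to logarithmic factors, $\varepsilon^{-Q_1/2}$ for branches of bounded width and $\varepsilon^{-Q_2/2}$ for branches of unrestricted width. A network whose branches read both inputs together needs only polynomial size.*

### Related Work

Upper bounds of the form $(\log N/\log\log N)^{-s}$ in the number $N$ of parameters go back to Mhaskar and Hahm [4]. They were obtained for DeepONet in [5] and for several inputs in [1, 3]. Exponential lower bounds on the total size appear in [3, 6], and lower bounds on the trunk rank in [7]. These results do not identify the widths or ranks that the individual branches need. Weihs and Schaeffer [3] show that separate and concatenated branches have essentially the same worst-case complexity. Theorem 2 separates them exponentially on a classical operator.

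A narrow branch is a multivariate ridge function. Maiorov [8] and Geuchen, Salanevich, Schavemaker and Voigtlaender [9] found the approximation order of ridge sums in fixed dimension, whereas our dimension grows with $1/\varepsilon$. Lower bounds that are exponential in the dimension are known for one hidden layer, either under a measure of unbounded support [10] or under a bound on the weights [11, 12]. We need such a bound on a cube, for arbitrary profiles that depend on a constant fraction of the directions.

Our argument has three parts. First, the rank bound rests on an exact identity, Proposition 5, which we believe is new. It combines Maiorov's idea of mapping ridge functions to a polynomial family with the rank method of communication complexity. Second, the cancellation bound uses a signed measure whose low-dimensional marginals are all exponentially small. Third, the matching constructions use known tools: Barron's sampling argument [13], smoothing as in nonlinear interpolation [14], and the Chebyshev approximation of OR [15]. The square root in Theorem 2 is the one in the quantum communication complexity of set disjointness [16, 17].

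## 2 Preliminaries

### 2.1 Notations

**1.** We write $\Omega_i=[-1,1]^{d_i}$, with $\Omega_0$ the output domain. The $W^{k,\infty}$ norm $\|f\|_k$ is the largest sup norm of a derivative of order at most $k$. Vector norms are $|\cdot|_p$. Constants $c,C>0$ depend only on the data in Section 2.2 and may change between occurrences.

**2.** Networks are feedforward with activation $\sigma(t)=\max(t,0)$. As in [1], each layer reads only the preceding one, and the width is the size of the largest hidden layer. A *neuron* is a function $a\,\sigma(\omega\cdot\xi+b)$, which is a network of width one.

**3.** A *$w$-ridge sum with $J$ terms* is a function $R(\xi)=\sum_{s\le J}\phi_s(A_s\xi)$, where each matrix $A_s$ has $w$ rows and each $\phi_s$ is continuous. Its *absolute sum* is $\sum_s|\phi_s(A_s\xi)|$.

**4.** For $K$ a power of two, $\mathsf H$ is a $K\times K$ Hadamard matrix. All its singular values are $\sqrt K$, so the Eckart–Young theorem gives

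$$\|A-\mathsf H\|_F\le K/2\quad\Longrightarrow\quad\operatorname{rank}A\ge 3K/4.\tag{3}$$

**5.** By McShane's theorem and truncation, a real Lipschitz function on a subset of a metric space extends to the whole space with the same Lipschitz constant and sup norm. Lipschitz extensions below are of this kind.

### 2.2 Problem Setting and Assumptions

Fix $\lambda\ge2$, $\ell\in\{0,1\}$, and integers $n_0>\ell$, $n_i>k_i\ge0$ and $\alpha_i,\beta_i\ge0$. The input classes are $\mathcal X_i=\{f:\|f\|_{n_i}\le U\}$, with $U>0$, and $\mathcal X=\prod_i\mathcal X_i$. Let $\mathfrak G$ be the class of operators $\mathcal G:\prod_iW^{k_i,\infty}(\Omega_i)\to W^{\ell,\infty}(\Omega_0)$ satisfying the following assumptions from [1], with fixed positive constants $L_i$ and $C_0$.

**Assumption 1.** If the tuples $f$ and $g$ differ only in entry $i$, then

$$\|\mathcal G(f)-\mathcal G(g)\|_\ell\le L_i\|f_i-g_i\|_{k_i}\prod_{j\ne i}(1+\|f_j\|_{k_j})^{\alpha_i}.$$

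**Assumption 2.** Whenever the right side is finite, $\|\mathcal G(f)\|_{n_0}\le C_0\prod_i(1+\|f_i\|_{\beta_i})$.

Define

$$Q_i=\frac{d_i}{n_i-k_i},\qquad\rho_i=\frac{(\beta_i-n_i)_+}{n_i-k_i},\qquad\rho=\sum_{i=1}^\lambda\rho_i,\qquad Q_0=\frac{d_0(1+\rho)}{n_0-\ell}.$$

We order the inputs so that $Q_1\ge\cdots\ge Q_\lambda$.

### 2.3 Neural network architecture

In (2), $\mathcal D_m$ samples on the tensor Chebyshev grid with $m+1$ nodes in each direction. The *cancellation* of a representation (2) is

$$\sup_{f\in\mathcal X,\;x\in\Omega_0}\ \sum_{\mathbf s,p}\Big|e_{\mathbf s,p}\prod_i\mathcal B_{i,s_i}(\mathcal D_{m_i}f_i)\,\mathcal T_p(x)\Big|.$$

It measures how much relative errors in the individual terms can be amplified in the output.

Let $\mathcal F(\mathbf w,\mathbf J,P,N,\Lambda)$ consist of the operators (2) with branch widths at most $w_i$, ranks at most $J_i$ and $P$, at most $N$ nonzero parameters, and cancellation at most $\Lambda$. Here $w_i\ge1$. Depths, weight magnitudes and sampling levels are unrestricted. The class *has accuracy $\varepsilon$* if for every $\mathcal G\in\mathfrak G$ it contains some $\mathcal G_\theta$ with

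$$\sup_{f\in\mathcal X}\|\mathcal G(f)-\mathcal G_\theta(f)\|_\ell\le\varepsilon.$$

## 3 Approximation Error for Lipschitz Operators

**Theorem 3.** *For $\kappa>0$, consider the following conditions.*

*(a) For each $i$, either $w_i\ge\kappa\varepsilon^{-Q_i}$, or both $\log J_i\ge\kappa\varepsilon^{-Q_i}$ and $\log\Lambda\ge\kappa\varepsilon^{-Q_i}$.*

*(b) For each $i$, $\log J_i\ge\kappa\varepsilon^{-\min(Q_i,Q_2)}$.*

*(c) $\log N\ge\kappa\varepsilon^{-Q_1}$.*

*(d) $P\ge\kappa\varepsilon^{-Q_0}$.*

*There are $c,C>0$ such that the following holds for all sufficiently small $\varepsilon$. If $\mathcal F(\mathbf w,\mathbf J,P,N,\Lambda)$ has accuracy $\varepsilon$, then (a)–(d) hold with $\kappa=c$. Conversely, if (a)–(d) hold with $\kappa=C$ and $\Lambda\ge C$, then it has accuracy $\varepsilon$.*

In particular, the best error with $N$ parameters has order $(\log N)^{-1/Q_1}$ for every choice of widths. Compared with [1], the $\log\log N$ factors disappear, $n_i-2k_i$ becomes $n_i-k_i$, and $\alpha_i,\beta_i$ need not vanish. The exponents $\alpha_i$ affect only constants, and the $\beta_i$ change only the trunk rank.

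**Remark 1.** The lemma of [1] on Lipschitz coefficient maps uses bounded coefficients and nonnegative networks whose sum is at most $2$. It lists their width as $O(1)$, uniformly in the number of sensors. Proposition 7 shows that these properties are incompatible unless later layers may read the input again. The approximation rate of [1] is unaffected, since it follows from Theorem 3.

**Remark 2.** The necessity of (a) uses only the width of the first layer and allows any continuous activation. Propositions 6 and 7 also hold in mean square. Hence, when (a) fails with $\kappa=c$, there are an operator and an input distribution for which every member of the class has root mean square test error above $\varepsilon$. More training data cannot remove this error.

## 4 Approximation Error for the Hopf–Lax Operator

The operator (1) satisfies Assumptions 1 and 2 with $k_i=\alpha_i=\ell=0$, $n_0=1$ and $(\beta_1,\beta_2)=(0,1)$. For discontinuous inputs the minimum is an essential infimum. Let $1\le n_1\le n_2$, so that $Q_i=d/n_i$. Errors are uniform over $\mathcal X\times\Omega$.

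**Theorem 4.** *For all sufficiently small $\varepsilon$, the following hold.*

*(i) Every operator (2) that approximates $\mathcal H$ within $\varepsilon$ satisfies*

$$\min_i\log J_i\ge c\,\varepsilon^{-Q_2/2},\qquad \log J_1+w_1\log(1/\varepsilon)\ge c\,\varepsilon^{-Q_1/2}.$$

*(ii) Error $\varepsilon$ is attained with $w_1=w_2=1$ and $\max_i\log J_i\le C\varepsilon^{-Q_1/2}\log^2(1/\varepsilon)$.*

*(iii) It is attained with $w_1\le C\varepsilon^{-Q_1}$, $w_2=1$ and $\max_i\log J_i\le C\varepsilon^{-Q_2/2}\log^2(1/\varepsilon)$.*

*(iv) It is attained by a network $\sum_p\mathcal B_p(\mathcal D_mf_1,\mathcal D_mf_2)\mathcal T_p$ with at most $\varepsilon^{-C}$ parameters.*

*If $n_2\ge2$, then (i) remains true when $f_2$ is restricted to convex functions.*

## 5 Proof of Main Results

The propositions and lemmas of this section are proved in the appendix.

### 5.1 Proof of Theorem 3: necessity

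For $u\in[-1,1]^M$, let $\pi_u$ be the probability measure on $[-\pi,\pi]^M$ with density

$$\prod_{j=1}^M\frac{1+u_j\sin\xi_j}{2\pi}.$$

Its coordinates are independent and its mean is $u$.

**Proposition 5 (Exact low rank).** *If $R$ is a $w$-ridge sum with $J$ terms on $\mathbb R^{2M}$, then the matrix $\big(\int R\,d(\pi_u\otimes\pi_v)\big)_{u,v\in[-1,1]^M}$ has rank at most $J\binom{2M+w}{w}$.*

**Proposition 6 (Number of terms).** *There is an absolute $c>0$ with the following property. For large $M$, there are a probability measure $\mu$ on $[-\pi,\pi]^{2M}$ and a function $F:\mathbb R^{2M}\to[-1,1]$, which is $8$-Lipschitz for $|\cdot|_\infty$, such that every $w$-ridge sum $R$ with $w\le cM$ and $\|F-R\|_{L^2(\mu)}\le1/4$ has at least $e^{cM}$ terms.*

**Proposition 7 (Cancellation).** *For every $M$, there are a probability measure $\mu$ on $[-1,1]^M$ and a function $F:\mathbb R^M\to[-1,1]$, which is $2^{22}$-Lipschitz for $|\cdot|_\infty$, with the following property. If $R$ is a $w$-ridge sum with $w\le M/4$ and $\|F-R\|_{L^2(\mu)}\le1/4$, then its absolute sum is at least $2^{M-1}$ somewhere on $[-2,2]^M$.*

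Suppose now that $\mathcal F(\mathbf w,\mathbf J,P,N,\Lambda)$ has accuracy $\varepsilon$.

**Step 1: embedding a cube.** Fix a nonnegative $\psi\in C_c^\infty((0,1)^{d_i})$ with maximum $1$. Given $M$, put $\delta=1/\lceil M^{1/d_i}\rceil$. Choose $M$ disjointly supported translates $\psi_j$ of $c\delta^{n_i}\psi(\cdot/\delta)$ in $\Omega_i$, and set $f_\xi=\sum_j\xi_j\psi_j$. For small $c$, we have $f_\xi\in\mathcal X_i$ whenever $|\xi|_\infty\le8$. Moreover,

$$\|f_\xi\|_{k_i}=a_M|\xi|_\infty,\qquad a_M\asymp\delta^{n_i-k_i}\asymp M^{-1/Q_i}.\tag{4}$$

Let $F:\mathbb R^M\to[-1,1]$ be $2^{22}$-Lipschitz, and let $M\le c\varepsilon^{-Q_i}$ with $c$ small. By (4), the map $f_\xi\mapsto4\varepsilon F(\xi)$ extends to an $L_i$-Lipschitz functional bounded by $4\varepsilon$. Regard its value as a constant output function that ignores the other inputs. This gives a member of $\mathfrak G$.

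Take an approximant, fix the other inputs and the output point, and divide by $4\varepsilon$. The first layer of each branch is affine in $\xi$. Hence $F$ is within $1/4$, on $[-8,8]^M$, of a $w_i$-ridge sum with $J_i$ terms and absolute sum at most $\Lambda/(4\varepsilon)$. This sum is a ReLU network in $\xi$ with at most $N$ nonzero hidden units.

**Step 2: conditions (a) and (c).** Take $M\asymp\varepsilon^{-Q_i}$ such that Step 1 applies in dimensions $M$ and $2M$. If $w_i\le cM$, Proposition 6 gives $J_i\ge e^{cM}$, and Proposition 7 gives $\Lambda\ge2\varepsilon\,2^M$. This proves (a).

For (c), take $i=1$. Every sign pattern on $\{\pm1\}^M$ is $1$-Lipschitz, so ReLU networks with $N$ hidden units shatter these $2^M$ points. All such networks fit in one acyclic architecture with $W\le C(N+M)^2$ parameters, evaluated by $O(W)$ arithmetic operations and comparisons. Such a class has VC dimension $O(W^2)$ [19]. Thus $2^M\le C(N+M)^4$, which gives (c).

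**Step 3: condition (b).** Let $j\ne i$, and take $M=\lfloor c\varepsilon^{-\min(Q_i,Q_j)}\rfloor$. Embed $\{\pm1\}^M$ in both $\mathcal X_i$ and $\mathcal X_j$. By (4), the map $(f_u,f_v)\mapsto2\varepsilon\mathsf H_{uv}$ has a small Lipschitz constant for the sum of the two norms. It therefore extends to a member of $\mathfrak G$.

With all other arguments fixed, the values of (2) at these pairs form a matrix of rank at most $J_i$. By (3), $J_i\ge\frac34\,2^M$. Choosing $j=2$ for $i=1$, and $j=1$ otherwise, proves (b).

**Step 4: condition (d).** Let $\eta$ be a large constant multiple of $\varepsilon$. For each input choose $M_i$ with $a_{M_i}\asymp\eta$ and $a_{M_i}\ge C_1\eta$, where $C_1$ is a large constant. We claim that, for $u\in\{\pm1\}^{M_i}$,

$$\|f-f_u\|_{k_i}\le\eta\quad\Longrightarrow\quad1+\|f\|_{\beta_i}\ge c\eta^{-\rho_i}.\tag{5}$$

Drop the index $i$. Only the case $\beta>n$ and $\|f\|_\beta<\infty$ needs proof. Put $\zeta=\partial_1^\beta\psi_1$. Scaling and $\beta-k$ integrations by parts give

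$$\Big|\int\zeta\,\partial_1^\beta f_u\Big|\ge c\delta^{n-\beta}\int|\zeta|,\qquad\Big|\int\zeta\,\partial_1^\beta(f-f_u)\Big|\le C\eta\delta^{k-\beta}\int|\zeta|.$$

For large $C_1$, the second bound is at most half the first. Hence $\|f\|_\beta\ge c\delta^{n-\beta}$, which is (5).

Let $K\asymp\eta^{-Q_0}$ be a power of two, and let $\tau\asymp K^{-1/d_0}$. Choose $K$ disjointly supported translates $\varphi_p$ of $\tau^\ell\psi(\cdot/\tau)$ in $\Omega_0$, with $\psi$ now a bump in $d_0$ variables. The functions $h_a=\sum_p\mathsf H_{ap}\varphi_p$ satisfy

$$\|h_a\|_\ell\le C,\qquad\|h_a\|_{n_0}\le C\tau^{\ell-n_0}\le C\eta^{-1-\rho}.$$

Since $2^{M_1}\ge K$, we can choose tuples $g^1,\dots,g^K$ with entries of the form $f_u$ and distinct first entries. Define

$$\mathcal G(f)=c\sum_{a=1}^K\Big(\eta-\sum_i\|f_i-g_i^a\|_{k_i}\Big)_+h_a.$$

At most one term is nonzero at any $f$, so Assumption 1 holds for small $c$. Also $\|\mathcal G(f)\|_{n_0}\le Cc\eta^{-\rho}$, and (5) applies wherever $\mathcal G(f)\ne0$. This gives Assumption 2.

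The functionals $\Theta_p(h)=\int\partial_1^\ell h\,\partial_1^\ell\varphi_p\big/\int(\partial_1^\ell\varphi_p)^2$ have norm at most $C$ on $W^{\ell,\infty}$, and $\Theta_p(\mathcal G(g^a))=c\eta\mathsf H_{ap}$. The matrix $\Theta_p(\mathcal G_\theta(g^a))$ is within $C\varepsilon$ of this entrywise and has rank at most $P$. By (3), $P\ge3K/4$. ∎

### 5.2 Proof of Theorem 3: sufficiency

It suffices to reach error $C\varepsilon$. For each input take $m\asymp\varepsilon^{-1/(n_i-k_i)}$, put $M=(m+1)^{d_i}\asymp\varepsilon^{-Q_i}$, and define $\xi_i(f)=m^{n_i}\mathcal D_mf\in\mathbb R^M$.

**Lemma 8 (Nodes).** *Let $Z_i$ be the set of $z\in\mathbb Z^M$ such that $|\xi_i(f)-z|_\infty\le1$ for some $f\in\mathcal X_i$. Then $|Z_i|\le e^{CM}$. For each $z\in Z_i$ there is a smooth $g_z$ with $\|g_z\|_{\beta_i}\le C\varepsilon^{-\rho_i}$ and $\|f-g_z\|_{k_i}\le C\varepsilon$ for every such $f$.*

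**Lemma 9 (Trunk).** *For small $\tau$, there are at most $C\tau^{-d_0}$ networks $\mathcal T_p\ge0$, of size at most $\tau^{-C}$, with $\sum_p\mathcal T_p=1$ on $\Omega_0$ and the following property. Every $h\in W^{n_0,\infty}$ has coefficients $|a_p|\le C\|h\|_0$ such that $\|h-\sum_pa_p\mathcal T_p\|_\ell\le C\tau^{n_0-\ell}\|h\|_{n_0}$.*

For a real function $F(\xi)=\int e^{\mathrm i\omega\cdot\xi}\,d\nu(\omega)$, put $\|F\|_*=\int(1+|\omega|_1)\,d|\nu|$. This norm is submultiplicative.

**Lemma 10 (Single neurons).** *Let $M,r,\|F\|_*,1/\eta\le A$, where $A\ge2$. On $[-r,r]^M$, the function $F$ is within $\eta$ of a sum of at most $A^C$ neurons, each bounded there by $A^C$. If the variables are split into two groups, the same holds with products of two neurons, one for each group. Here $C$ is absolute.*

**Step 1: a partition of unity.** For $\mathbf z\in\prod_iZ_i$, put $h_{\mathbf z}=\mathcal G(g_{z_1},\dots,g_{z_\lambda})$. The nodes are bounded in $W^{k_i,\infty}$, and $\|\mathcal G(0)\|_\ell\le C_0$. The assumptions therefore give $\|h_{\mathbf z}\|_\ell\le C$ and $\|h_{\mathbf z}\|_{n_0}\le C\varepsilon^{-\rho}$. Lemma 9 with $\tau^{n_0-\ell}=\varepsilon^{1+\rho}$ approximates each $h_{\mathbf z}$ within $C\varepsilon$, using at most $C\varepsilon^{-Q_0}$ trunks and coefficients $|a_{\mathbf z,p}|\le C$.

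Let $b_i\ge0$ be supported in $[-1,1]^M$, with integer translates that sum to one. By Lemma 8 and Assumption 1,

$$\sum_{\mathbf z,p}a_{\mathbf z,p}\prod_ib_i(\xi_i(f_i)-z_i)\,\mathcal T_p\tag{6}$$

is within $C\varepsilon$ of $\mathcal G(f)$ on $\mathcal X$. Its cancellation is at most $C$.

**Step 2: wide inputs.** If $w_i\ge C\varepsilon^{-Q_i}$, use the hat function of the Kuhn triangulation,

$$b_i(\xi)=\sigma\big(1-\max_j\sigma(\xi_j)-\max_j\sigma(-\xi_j)\big).\tag{7}$$

Its translates sum to one, because $b_i(\xi-z)$ is the probability that $\lfloor\xi+t\mathbf 1\rfloor=z$ for $t$ uniform on $[0,1)$. It is a network of width $O(M)$ and size polynomial in $M$. This input uses $|Z_i|\le e^{CM}$ branches.

**Step 3: narrow inputs.** Otherwise take $b_i(\xi)=\prod_j\chi(\xi_j)$, where $0\le\chi\in C_c^\infty(-1,1)$ has integer translates summing to one. Then $\|b_i\|_*\le\|\chi\|_*^M$. All arguments of $b_i$ in (6) lie in a cube of side $Cm^{n_i}$.

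By Lemma 10, $b_i$ is approximated there within $\varepsilon/|Z_i|$ by $e^{CM}$ neurons, each bounded by $e^{CM}$. Substituting this approximation changes (6) by at most $C\varepsilon$. Treat each translated neuron as a branch. This input then uses $e^{CM}$ branches of width one, and it multiplies the cancellation by at most $e^{CM}$. Condition (a) allows both costs.

**Step 4: reducing the first rank.** Conditions (a) and (b) now cover every rank, except possibly $J_1$ when input 1 is wide. In that case, write the result in the form (2) and use the new branches

$$\mathcal B'_{1,(s_2,\dots,s_\lambda,p)}=\sum_{s_1}e_{\mathbf s,p}\,\mathcal B_{1,s_1},$$

with coefficients $0$ and $1$ in the new tensor. There are at most $\exp(C\varepsilon^{-Q_2})$ of them. Each is a network of width $O(M)$: carry the input and a running sum through the layers, and evaluate the hats one after another. The cancellation does not increase. In every case the total size is at most $\exp(C\varepsilon^{-Q_1})$. ∎

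### 5.3 Proof of Theorem 4

**Step 1: lower bounds.** For $u,v\in\{0,1\}^K$, let $\mathsf D_{uv}$ be $1$ if $u\cdot v=0$ and $0$ otherwise. We use the approximate rank bound for disjointness [17, 18]: *for large $K$, every real matrix within $1/10$ of $\mathsf D$ entrywise has rank at least $2^{c\sqrt K}$.* Note that

$$\max\{1,\max_j(u_j+v_j)\}=2-\mathsf D_{uv}.$$

Take bumps $\psi_0,\dots,\psi_K$ as in Section 5.1, with smoothness $n_2$, height $a\ge20\varepsilon$ and $K\asymp\varepsilon^{-Q_2}$. Put

$$f_1=-\psi_0-\sum_{j\ge1}u_j\psi_j,\qquad f_2=-\sum_{j\ge1}v_j\psi_j(-2\,\cdot).$$

For a small normalizing constant in the bumps, this pair lies in $\mathcal X$, and $\mathcal H(f_1,f_2)(0)=a(\mathsf D_{uv}-2)$. The corresponding values of (2) have rank at most $\min_iJ_i$. Thus $1+\min_iJ_i\ge2^{c\sqrt K}$, which is the first bound.

If $n_2\ge2$, the Hessians of the bumps can be made uniformly small. Adding $c|\cdot|_2^2$ to $f_2$ and subtracting $c|\cdot|_2^2/4$ from $f_1$ then makes $f_2$ convex, without changing the value at $0$.

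For the second bound, set $f_2=0$ and use bumps of smoothness $n_1$, with $a\ge20\varepsilon$ and $K\asymp\varepsilon^{-Q_1}$. Let $b=\lceil C\log K\rceil$ and $M=Kb$. Divide $\xi,\xi'\in[-\pi,\pi]^M$ into $K$ blocks, with block means $\bar\xi_j$ and $\bar\xi'_j$. Put

$$f_1=-\psi_0-\sum_{j\ge1}(\bar\xi_j+\bar\xi'_j)\psi_j\in\mathcal X_1.$$

This is affine in $(\xi,\xi')$. Hence $-\mathcal G_\theta(f_1,0)(0)/a$ is a $w_1$-ridge sum with $J_1$ terms, and it lies within $1/20$ of $\max\{1,\max_j(\bar\xi_j+\bar\xi'_j)\}$.

Repeat each entry of $u$ and $v$ a total of $b$ times, and draw $\xi,\xi'$ from the corresponding measures in Proposition 5. Hoeffding's lemma gives

$$\mathbb E\max_j|\bar\xi_j-u_j|\le\pi\sqrt{2\log(2K)/b}\le1/40,$$

and likewise for $\xi'$. The expectations of the ridge sum are therefore within $1/10$ of $2-\mathsf D_{uv}$. Proposition 5 yields $1+J_1(2M+1)^{w_1}\ge2^{c\sqrt K}$, which proves (i).

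**Step 2: reduction to a minimum.** The outputs of $\mathcal H$ are uniformly Lipschitz. Using piecewise linear trunks of mesh $\varepsilon$, it suffices to approximate them at $C\varepsilon^{-d}$ points $x$. With $m\asymp1/\varepsilon$, every point value of an input is within $C\varepsilon$ of a sensor value. Thus (1) is within $C\varepsilon$ of a minimum of $C\varepsilon^{-d}$ sums of two sensor values. This proves (iv).

For (ii), fix $x$ and divide $\Omega$ into $K\asymp\varepsilon^{-Q_1}$ congruent cubes. On cube $j$, interpolate $f_1+f_2((x-\cdot)/2)$ by a polynomial of degree $n_1-1$ in each variable, replacing point values by nearest sensor values. The error is at most $C\varepsilon$.

The data vector $v_j\in[-2U,2U]^{n_1^d}$ is linear in the sensors. The minimum of the interpolant on the cube is a $C$-Lipschitz function $\gamma_j(v_j)$. It remains to approximate $\gamma=\min_j\gamma_j(v_j)$, which lies in a fixed interval $[-B,B]$.

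**Step 3: narrow branches.** Let $\{\chi_a\}$ be a smooth tensor partition of unity of mesh $c\varepsilon$ on the data box. It has at most $\varepsilon^{-C}$ members, and $\|\chi_a(v_j)\|_*\le C/\varepsilon$ as a function of the sensors.

Let $S_t$ be the sum of $\chi_a(v_j)$ over the pairs $(a,j)$ for which $\operatorname{supp}\chi_a$ meets $\{\gamma_j\le t\}$. Then $0\le S_t\le K$. Moreover, $S_t\ge1$ if $\gamma\le t$, and $S_t=0$ if $\gamma\ge t+\varepsilon$.

Let $T_D$ be the Chebyshev polynomial of degree $D=\lceil C\sqrt K\log(1/\varepsilon)\rceil$, and put

$$q(s)=T_D\Big(\frac{K+1-2s}{K-1}\Big)\Big/T_D\Big(\frac{K+1}{K-1}\Big).$$

Then $q(0)=1$, $|q|\le1$ on $[0,K]$, and $|q|\le\varepsilon$ on $[1,K]$. Because $q$ is bounded by $1$ on $[0,1]$, its coefficients are at most $C^D$ in absolute value. For all but one $t\in\varepsilon\mathbb Z$, the number $q(S_t)$ is within $\varepsilon$ of $\mathbf 1_{\{\gamma>t\}}$. Consequently

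$$F=-B+\varepsilon\sum_{t\in\varepsilon\mathbb Z\cap[-B,B]}q(S_t)\tag{8}$$

is within $C\varepsilon$ of $\gamma$. Submultiplicativity gives $\|F\|_*\le\varepsilon^{-CD}$. The two-group form of Lemma 10 now proves (ii).

**Step 4: a wide first branch.** Freeze $f_1$ at a node $g_z$ of Lemma 8. Repeat Steps 2 and 3 with $K\asymp\varepsilon^{-Q_2}$, interpolating only $f_2((x-\cdot)/2)$, with degree $n_2-1$. Now $\gamma_j$ is the minimum of $g_z$ plus the interpolant. It is $C$-Lipschitz uniformly in $z$.

The resulting function (8) is a polynomial of degree $D$ in the functions $\chi_a(v_j)$, which do not depend on $z$. Over all trunk points there are at most $\varepsilon^{-CD}$ monomials. Their coefficients and their norms $\|\cdot\|_*$ are at most $\varepsilon^{-CD}$.

Approximate each monomial by Lemma 10 within $\varepsilon^{C'D}$, for a large $C'$. This gives one family of $J_2\le\varepsilon^{-CD}$ neurons that serves every $z$. Combine the approximants with the hats (7) in $f_1$, and reduce the first rank as in Step 4 of Section 5.2. Then $J_1\le PJ_2$, which proves (iii). ∎

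## 6 Conclusion

Branch width decides how capacity should be divided among the inputs. Narrow branches attain the optimal order of $\log N$, but they force exponential rank and exponential cancellation. Wide branches remove the cancellation and lower the largest rank to the level of the second hardest input. The remaining exponential rank comes from processing the inputs separately, as the Hopf–Lax operator shows.

Two questions are left open. First, the constants $c$ and $C$ in Theorem 3 differ, so we do not describe the trade-off inside the critical window. Second, Theorem 4 has a gap of $\log^2(1/\varepsilon)$ in $\log J_i$, and it does not settle widths between roughly $\varepsilon^{-Q_1/2}$ and $\varepsilon^{-Q_1}$.

## Appendix A. Proofs for the Lower Bounds

### A.1 Proof of Proposition 5

Let $g(\xi)=1+\cos\xi$ on $[-\pi,\pi]$, and put $\hat g(t)=\int_{-\pi}^\pi g(\xi)e^{\mathrm it\xi}d\xi$. Both $g$ and $g'$ vanish at the endpoints, and $1+u\sin\xi=g+g''-ug'$. Integration by parts gives

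$$\int_{-\pi}^{\pi}(1+u\sin\xi)e^{\mathrm it\xi}\,d\xi=(1-t^2+\mathrm iut)\,\hat g(t).\tag{9}$$

Consider one term $\phi(A\xi)$, where $A$ has columns $a_1,\dots,a_{2M}\in\mathbb R^w$. Suppose first that $\phi(y)=e^{\mathrm i\omega\cdot y}$. By (9), its integral against $\pi_u\otimes\pi_v$ is a factor independent of $u$ times

$$\prod_{j=1}^M\big(1-(a_j\cdot\omega)^2+\mathrm iu_j\,a_j\cdot\omega\big)=\sum_{|\gamma|\le2M}c_\gamma(u)\,\omega^\gamma.$$

As a function of $u$, the integral thus lies in $V=\operatorname{span}_{\mathbb C}\{c_\gamma\}$. This space has dimension at most $\binom{2M+w}{w}$ and depends on neither $\omega$ nor $v$.

By the Stone–Weierstrass theorem, a continuous $\phi$ is a uniform limit of linear combinations of exponentials on $A[-\pi,\pi]^{2M}$. Since $V$ is finite-dimensional, the integral of $\phi(A\xi)$ also lies in $V$ for every $v$. Summing over the $J$ terms proves the claim. ∎

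### A.2 Proof of Proposition 6

Put $K=2^{\lfloor M/1300\rfloor}$. The Gilbert–Varshamov bound gives a set $\mathcal C\subset\{\pm1\}^M$ of $K$ words with $u\cdot u'\le M/2$ for distinct words. For $u\in\mathcal C$, define

$$E_u=\{\xi:\ u\cdot\xi\ge7M/8,\ \ u'\cdot\xi\le5M/8\text{ for all }u'\in\mathcal C\setminus\{u\}\}.$$

These sets are at mutual $|\cdot|_\infty$-distance at least $1/4$. Since $\pi_u$ has mean $u$, Hoeffding's inequality gives $\pi_u(E_u^c)\le Ke^{-M/(128\pi^2)}$, which tends to zero.

Set $F=\mathsf H_{uv}$ on $E_u\times E_v$, and extend it to an $8$-Lipschitz function bounded by $1$. For large $M$, the integral $\int F\,d(\pi_u\otimes\pi_v)$ is within $1/4$ of $\mathsf H_{uv}$.

Let $\mu=K^{-2}\sum_{u,v\in\mathcal C}\pi_u\otimes\pi_v$. If $\|F-R\|_{L^2(\mu)}\le1/4$, Jensen's inequality puts the matrix $\big(\int R\,d(\pi_u\otimes\pi_v)\big)_{u,v\in\mathcal C}$ within $K/2$ of $\mathsf H$ in Frobenius norm. By (3) and Proposition 5,

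$$J\binom{2M+w}{w}\ge\frac{3K}4.$$

For $w\le cM$ with $c$ small, the binomial coefficient is at most $(3e/c)^{cM}\le\sqrt K$. ∎

### A.3 Proof of Proposition 7

Let $q=2^{20}$. The Rudin–Shapiro signs $\epsilon_0,\dots,\epsilon_{q-1}$ satisfy $|\sum_a\epsilon_ae^{\mathrm iat}|\le\sqrt{2q}$ for all real $t$ [20]. Define

$$g(t)=4q(1-4q|t|)_+,\qquad\varphi(t)=\frac1q\sum_{a=0}^{q-1}\epsilon_a\,g(t-a/q),\qquad\Psi(\xi)=\prod_{j=1}^M\varphi(\xi_j).$$

Then $0\le\hat g\le1$, $\frac1{2\pi}\int\hat g=4q$ and $|\hat\varphi|\le\sqrt{2/q}\,\hat g$.

The measure $d\mu=|\Psi|\,d\xi$ is a probability measure on $[-1,1]^M$. Its support consists of cubes at mutual distance at least $1/(2q)$, and $\Psi$ has constant sign inside each. Let $F$ be a $4q$-Lipschitz extension of this sign. Then $\int F\Psi=1$, so the hypothesis gives $\int R\Psi\ge3/4$.

Write a term of $R$ as $\phi(\Pi\xi)$, where $\Pi$ is the orthogonal projection onto a subspace $E$ of dimension $r\le M/4$. By the Cauchy–Binet formula, the projection of $E$ onto some set $I$ of $r$ coordinates has Jacobian at least $\binom Mr^{-1/2}\ge2^{-M/2}$. The marginal $\Psi_E(y)=\int_{y+E^\perp}\Psi$ has Fourier transform $\hat\Psi|_E$. Therefore

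$$|\Psi_E|\le\frac{(2/q)^{M/2}}{(2\pi)^r}\int_E\prod_{j\in I}\hat g(\omega_j)\,d\omega\le(4/q)^{M/2}(4q)^{r}\le8^{-M}.$$

Vaaler's theorem [21] states that every central section of a cube of side one has volume at least one. Hence, for $y\in\Pi[-1,1]^M$, the section $(y+E^\perp)\cap[-2,2]^M$ has volume at least one. It follows that

$$\Big|\int\phi(\Pi\xi)\Psi(\xi)\,d\xi\Big|\le8^{-M}\int_{\Pi[-1,1]^M}|\phi|\le8^{-M}\int_{[-2,2]^M}|\phi(\Pi\xi)|\,d\xi.$$

Sum over the terms of $R$. If $S$ is the maximum of the absolute sum on $[-2,2]^M$, we obtain $3/4\le8^{-M}4^MS$. ∎

## Appendix B. Proofs for the Upper Bounds

### B.1 Proof of Lemma 8

Drop the index $i$. A ball of $W^{n,\infty}([-1,1]^d)$ can be covered by $\exp(Ct^{-d/n})$ balls of radius $t$ in $L^\infty$ [22]. Take $t=m^{-n}$. Each covering ball accounts for at most $5^M$ lattice points, so $|Z|\le e^{CM}$.

We next show the standard sampling inequality

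$$\|h\|_k\le Cm^k\big(|\mathcal D_mh|_\infty+m^{-n}\|h\|_n\big).\tag{10}$$

The gaps between Chebyshev nodes are at most $\pi/m$. Consider a subcube of side $A/m$, with $A$ a large constant. By Markov's inequality, a polynomial of degree less than $n$ is bounded on this subcube by twice its largest absolute value at the nodes there. Apply this to a Taylor polynomial of $h$, and use Markov's inequality again for its derivatives. Adding the Taylor remainder gives (10).

For $z\in Z$, choose $f^z\in\mathcal X_i$ with $|\xi(f^z)-z|_\infty\le1$. Any other such $f$ satisfies $\|f-f^z\|_k\le Cm^{k-n}\le C\varepsilon$ by (10).

Extend $f^z$ boundedly to $W^{n,\infty}(\mathbb R^d)$. Convolve it at scale $1/m$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,n-1$ vanish. The result $g_z$ satisfies $\|f^z-g_z\|_k\le Cm^{k-n}$ and $\|g_z\|_\beta\le Cm^{(\beta-n)_+}$, as required. ∎

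### B.2 Proof of Lemma 9

Take the tensor B-splines of degree $n_0+1$ on a uniform grid of mesh comparable to $\tau$. They are nonnegative, sum to one and have bounded overlap. Their standard quasi-interpolant has coefficients at most $C\|h\|_0$ and $W^{\ell,\infty}$ error at most $C\tau^{n_0-\ell}\|h\|_{n_0}$ [23].

Let $\mathcal T_p$ be the piecewise linear interpolant of the $p$-th B-spline on a Kuhn triangulation of mesh comparable to $\tau^{n_0+2}$. The B-splines have second derivatives at most $C\tau^{-2}$, so this replacement has $W^{1,\infty}$ error at most $C\tau^{n_0}$. It preserves nonnegativity, the sum and bounded overlap. Each $\mathcal T_p$ is a combination of at most $\tau^{-C}$ rescaled hats (7). ∎

### B.3 Proof of Lemma 10

Write $F(\xi)=\int\cos(\omega\cdot\xi+\vartheta(\omega))\,d|\nu|(\omega)$. Discarding the frequencies with $|\omega|_1>4A^2$ changes $F$ by at most $\eta/4$. What remains is the expectation of a random plane wave with amplitude at most $A$ and Lipschitz constant at most $4A^3$ for $|\cdot|_\infty$.

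Take a net of $[-r,r]^M$ with spacing $1/(32A^4)$. The logarithm of its size is at most $CA\log A$. By Hoeffding's inequality and a union bound, some average of at most $A^C$ samples is within $\eta/4$ of the expectation on the net. It is then within $\eta/2$ on the whole cube.

Replace each cosine by its piecewise linear interpolant, with mesh $cA^{-2}$, on the range of its argument. This costs at most $\eta/4$. Each interpolant is a sum of at most $A^C$ neurons bounded by $A^C$. For two groups of variables, first apply $\cos(s+t)=\cos s\cos t-\sin s\sin t$, and then interpolate each factor. ∎
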